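# Pure Exploration Beyond the Asymptotic Regime: The Cube-Root Price of Unknown Post-Action Context

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification (BAI) when each pull reveals a post-action context, the reward depends only on that context, and the context distributions are unknown. Existing optimality guarantees fix the instance and let the error probability $\delta$ tend to zero. We ask how close one algorithm can come, at a given $\delta$ and on all instances at once, to the best algorithm designed for each instance. For $n$ arms, Gaussian rewards with bounded means, and an unrestricted number of contexts, the optimal ratio is

$$\Big(1+\frac{n}{\ln(1/\delta)}\Big)^{1/3}$$

up to logarithmic factors. Our algorithm attains it without an optimization oracle or a positivity assumption. The analysis rests on a new lower bound for adaptive algorithms that holds instance by instance at every $\delta\le0.1$. The matching impossibility result needs only three contexts, and it holds even when the competitor must ignore the labels of arms and contexts.

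## 1 Introduction

In fixed-confidence BAI, a learner pulls arms until it can name the best one with error probability at most $\delta$. Shahverdikondori et al. [1] added a *post-action context* to this problem. In their separator setting $X\to Z\to Y$, the action $X$ produces an observed context $Z$, which determines the law of the reward $Y$. They observed that an optimal learner may have to pull a clearly bad arm, because that arm produces the contexts on which the leading arms differ.

Their learner is given the matrix $A$ of context probabilities, so it knows which bad arms are useful. They left the case of unknown $A$ open. Abouei et al. [2] have since given an algorithm for it that is optimal as $\delta\to0$ on each fixed instance.

This limit hides the cost of finding the useful arms, and also the cost of having many contexts. To measure both, let $\mathrm{OPT}_\delta(\nu)$ be the least expected number of pulls on an instance $\nu$ among all $\delta$-correct algorithms, including those designed for $\nu$. In classic BAI, one algorithm is within a doubly logarithmic factor of this benchmark on every instance [3, 4]. We determine the best possible factor when the learner also observes contexts with an unknown distribution.

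**Motivating Example.** A website compares $n$ layouts. The best two differ only in how often they lead to a rarely visited page, whose effect on purchases is small. One poor layout sends many more users to that page and would measure the effect quickly. Visits are rare under that layout too, so finding it requires long trials of all the layouts. We show that this dilemma forces a polynomial loss, and that no other feature of an instance forces a polynomially larger one.

**Comparison to closely related work.** The algorithms of [1, 2] follow Track-and-Stop [5]. They require finitely many contexts and a positive matrix $A$, and they wait until every context has been seen. The optimal algorithm of [2] also needs a non-convex optimization oracle, and its convex relaxation loses an instance-dependent factor. These works obtain exact asymptotic constants, which we do not, but they do not bound the ratio to $\mathrm{OPT}_\delta$ at a given $\delta$. When the goal is the best *context*, not knowing $A$ is asymptotically free [6]. Costs that the asymptotic theory misses are studied for other bandit problems in [7, 8, 9]. The label-free benchmark of Section 4 follows Chen and Li [10]; see [11, 12] for recent results on it in classic BAI.

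Several of our tools have precedents. Correlated perturbations of two unknown functions give lower bounds in semiparametric estimation [13]. Estimation relative to a reference policy appears in [14], and online learning is used for coverage in [15]. We also use Exp3 [16] and the interleaving argument of [10].

**Contributions.** Let $\rho=(1+n/\ln(1/\delta))^{1/3}$. We prove a finite-confidence lower bound on $\mathrm{OPT}_\delta$ that accounts for the learner's ability to react to realized contexts (Theorem 3.2). We give one algorithm that is within a factor $\rho$ of $\mathrm{OPT}_\delta$ up to logarithms, with no dependence on the number of contexts (Theorem 3.4). We then show that every algorithm loses a factor of order $\rho$ (Theorem 4.1). Thus near instance optimality becomes possible when $\ln(1/\delta)$ reaches roughly the number of arms, and not earlier.

## 2 Preliminaries and Problem Setup

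**Notations.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, whose value may change between lines. For a nonnegative vector $N$, let $|N|=\sum_iN_i$. The KL divergence is $d(P,Q)$, and $\chi^2(P,Q)=\mathbb E_P[dP/dQ]-1$. We set $0/0=0$.

**Best arm identification with unknown post-action context.** There are $n\ge2$ arms, and contexts take values in $\mathbb N$. An instance $\nu=(\mu,A)$ consists of distributions $A_1,\dots,A_n$ on $\mathbb N$ and means $\mu_j\in[-2,2]$. Pulling arm $i$ reveals $Z\sim A_i$ and $Y\sim\mathcal N(\mu_Z,1)$. The learner knows neither $A$ nor $\mu$. Define

$$v_i=\sum_jA_{j,i}\mu_j,\qquad \sigma_i^2=\sum_jA_{j,i}(\mu_j-v_i)^2,\qquad w_j=\frac1n\sum_iA_{j,i}.$$

An algorithm is *$\delta$-correct* if, on every instance, it stops and returns a suboptimal arm with probability at most $\delta$. Its stopping time is $\tau$, and $\mathrm{OPT}_\delta(\nu)$ is the infimum of $\mathbb E_\nu[\tau]$ over these algorithms. Throughout, $\delta\le0.1$ and

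$$\rho=\Big(1+\frac n{\ln(1/\delta)}\Big)^{1/3},\qquad L_0=\ln(1/\delta)\ln(en).$$

Let $\mathcal I_0$ contain the instances with a unique best arm $i^*$ and $|\mu_j|\le1$ for all $j$. Put $\Delta_i=v_{i^*}-v_i$ for $i\ne i^*$, and $\Delta_{i^*}=\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Let $\mathrm{Alt}(\nu)$ be the set of instances in which $i^*$ is suboptimal.

**Summary of Assumptions.** Rewards are Gaussian with unit variance. The learner is not told which contexts can occur, and their number may be finite or infinite. Correctness is required for means in $[-2,2]$. Sample complexity is evaluated on $\mathcal I_0$, where the means stay away from the ends of this interval.

### 2.1 General Lower Bound

Consider a procedure with a bounded number of pulls and expected pull counts $\bar N$ under $\nu$. For any event $E$ determined by its run and any $\nu'=(\mu',A')$, the chain rule and data processing give the standard inequality [1, 4]

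$$\sum_i\bar N_i\,d(A_i,A_i')+\frac12\sum_j(A\bar N)_j(\mu_j-\mu_j')^2\ \ge\ P_\nu(E)\ln\frac1{P_{\nu'}(E)}-\ln2.\tag{1}$$

The asymptotic bounds of [1, 2] come from this comparison with one alternative at a time. We will also need mixtures of alternatives.

## 3 Unknown Separator Context

### 3.1 Lower Bound

**Definition 3.1.** An allocation $N\in(0,\infty)^n$ is *sufficient* for $\nu\in\mathcal I_0$ if every arm $i$ satisfies

$$\frac{L_0(\Delta_i+\sigma_i^2)}{N_i}\le\Delta_i^2,\tag{2}$$

$$L_0\sum_j\frac{(A_{j,i}-A_{j,i^*})^2}{(AN)_j}\le\Delta_i^2,\tag{3}$$

$$\frac{L_0}{\rho N_i}\sum_j\frac{A_{j,i}}{1+(AN)_j+\rho N_iA_{j,i}+\rho|N|w_j}\le\Delta_i^2.\tag{4}$$

Let $\Phi_\delta(\nu)$ be the infimum of $|N|$ over sufficient allocations.

Condition (3) has the form of the known-$A$ bound of [1], and (2) accounts for errors in $A$. Condition (4) controls the product of the errors in $A$ and $\mu$. On a fixed finite instance it becomes irrelevant as $\delta\to0$.

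**Theorem 3.2 (Lower Bound).** For every $\nu\in\mathcal I_0$,

$$\mathrm{OPT}_\delta(\nu)\gtrsim\Phi_\delta(\nu)/\ln(en).$$

The difficulty is to prove (4) for adaptive algorithms. Such an algorithm can concentrate on a random group of arms, or pursue the contexts it happened to see. Either strategy can detect a mixture designed for its average allocation. We therefore guess the allocation to a resolution of about $1/\ln(1/\delta)$ of the budget, and build the mixture for that guess. The guess is right only with small probability, so we control the likelihood ratio through exponential moments.

### 3.2 Learning Algorithm

The algorithm works in batches, each with fresh samples. A batch has a reference arm $b$, a set $U$ of other arms, a size index $k$, an accuracy $\epsilon$, and a confidence parameter $L$. Put $B=2^k|U|$. The batch has three stages:

1. Pull each $a\in U$ exactly $n_a=2^k$ times, and pull $b$ exactly $n_b=B$ times. Let $\hat A_i$ be the empirical context distribution of arm $i$ in this stage.
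2. Make $B$ pulls of uniformly random arms.
3. Make $B$ pulls using the sampling rule below.

**Stopping Rule.** Let $K_j$ be the number of observations of context $j$ in the batch, and let $\hat\mu_j$ be their average reward. Let $\hat\sigma_i^2$ be the variance of $\hat\mu_Z$ for $Z\sim\hat A_i$. For $a\in U$, define

$$c_{j,a}=(\hat A_{j,a}-\hat A_{j,b})^2+\frac{\hat A_{j,a}}{n_a}+\frac{\hat A_{j,b}}{n_b},\qquad\Psi_a(K)=\sum_j\frac{c_{j,a}}{K_j},$$

$$\hat D_a=(\hat A_a-\hat A_b)^\top\hat\mu,\qquad \mathrm{rad}_a=3\sqrt{2L\Psi_a(K)}+\sum_{i\in\{a,b\}}\Big(\hat\sigma_i\sqrt{\frac{2L}{n_i}}+\frac{14L}{n_i}\Big).$$

Arm $a$ is *resolved* if $\mathrm{rad}_a\le\epsilon$ at the end of the batch.

**Lemma 3.3.** Suppose $\hat A_a,\hat A_b$ use fixed numbers $n_a,n_b$ of pulls. Suppose a fixed number of other pulls are chosen using only contexts and independent randomness. Then, on every instance, $|\hat D_a-(v_a-v_b)|\le\mathrm{rad}_a$ with probability at least $1-10e^{-L}$.

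**Sampling Rule.** G-tracking [1] steers the context frequencies toward a target computed from $A$. We instead score each context by how much it would shrink the intervals, and let a bandit algorithm find arms that produce high scores. Put $\psi=\epsilon^2/(200L)$ and $F_a(K)=\Psi_a(K)/\psi$. At the current counts $K$, the score of context $j$ is

$$g_j(K)=\frac1{|U|}\sum_{a\in U:\,F_a(K)>1}\frac{c_{j,a}}{\psi K_j^2F_a(K)^2}.$$

The integer $K_j$ is at least $n_i\hat A_{j,i}$, and $n_b\ge n_a$. Hence $0\le g_j\le g_{\max}:=3/(\psi4^k)$.

Stage 3 starts with weights $\omega_i=1$. It pulls arm $i$ with probability $q_i=\omega_i/(2|\omega|)+1/(2n)$. After seeing context $j$, it multiplies $\omega_i$ by $\exp\big(g_j(K)/(2nq_ig_{\max})\big)$ and then increments $K_j$.

> **Algorithm 1: Separator Search and Stop (SSS)**
>
> A copy with confidence $\delta'$ starts with $S=[n]$. For $\ell=1,2,\dots$:
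>
> 1. If $|S|=1$, return its element.
> 2. Set $\epsilon=2^{-\ell}$, choose $b\in S$, and set $U=S\setminus\{b\}$ and $\hat D_b=0$.
> 3. While $U\ne\emptyset$, perform a *halving step*. Run batches with $k=1,2,\dots$ and $L=\ln(60n\ell^2k^2/\delta')$ until one resolves at least half of $U$. Store $\hat D_a$ for the arms it resolves and remove them from $U$.
> 4. Remove from $S$ every $a$ with $\hat D_a<\max_{i\in S}\hat D_i-2\epsilon$.
>
> Run independent copies $r=1,2,\dots$ with $\delta'=\delta2^{-r}$. Copy $r$ acts in the rounds divisible by $2^{r-1}$ but not by $2^r$. Output the first answer returned.

The algorithm only performs arithmetic on observed contexts. Let $G\le\log_2(4/\Delta_{\min})$ be the number of intervals $(2^{s-1},2^s]$, $s\in\mathbb Z$, that contain a gap.

**Theorem 3.4 (Upper Bound).** SSS is $\delta$-correct, and for every $\nu\in\mathcal I_0$,

$$\mathbb E_\nu[\tau]\lesssim\rho\,\Lambda\,\mathrm{OPT}_\delta(\nu),\qquad\Lambda=G\ln(en)\Big(\ln(en)+\ln\ln\frac8{\Delta_{\min}}\Big).$$

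The cube root arises as follows. Multiplying the budget by $\rho$ gives the search $\rho$ times as many rounds, and it divides the largest score by $\rho^2$. Together these gains pay for a search cost of order $n/\ln(1/\delta)$.

## 4 Sub-Optimality of Every Algorithm

The benchmark $\mathrm{OPT}_\delta$ lets the competitor know the labels of the useful arms. The loss persists without this advantage. Call an algorithm *symmetric* if it is equivariant under relabelings of arms and contexts. Let $\mathrm{OPT}^{\rm sym}_\delta(\nu)\ge\mathrm{OPT}_\delta(\nu)$ be the infimum over symmetric $\delta$-correct algorithms.

For $n\ge3$, put

$$x=\max\{1,(n/\ln(1/\delta))^{1/3}\},\qquad\Delta=(2n)^{-4},\qquad p=x\Delta.$$

The instance $\nu^0$ has three contexts with means $(1/x,-1,0)$. The probabilities of the first two contexts are $(2p,\Delta)$ for arm 1, $(p,\Delta)$ for arm 2, and $(p,\frac12+\frac b{8n})$ for each arm $b\ge3$. For $3\le h\le n$, obtain $\nu^h$ by raising $A_{1,h}$ to $xp$ at the expense of context 3.

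In each $\nu^h$, arm 1 is best, $\Delta_{\min}=\Delta$, $G=2$, and every arm gives all three contexts positive probability. Arm $h$ is poor, but it is useful for comparing arms 1 and 2.

**Theorem 4.1.** For every $n\ge3$ and every $\delta$-correct algorithm, some $h\in\{3,\dots,n\}$ satisfies

$$\mathbb E_{\nu^h}[\tau]\gtrsim\rho\,\mathrm{OPT}^{\rm sym}_\delta(\nu^h).$$

This holds even if the algorithm is only required to be correct on instances with these three contexts and a positive matrix $A$.

On these instances $\Lambda\lesssim\ln^2n$. Theorems 3.4 and 4.1 therefore match up to logarithms, for either benchmark and every $\delta\le0.1$.

## 5 Conclusion

With unknown post-action contexts, the optimal ratio between one algorithm and the best algorithm for each instance is $(1+n/\ln(1/\delta))^{1/3}$ up to logarithms. Three contexts force this loss, and infinitely many do not increase it. The exact logarithmic factors and the extension to other reward families remain open.

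## References

[1] M. Shahverdikondori, A. M. Abouei, A. Rezaeimoghadam, N. Kiyavash. Pure exploration beyond reward feedback: The role of post-action context. arXiv:2502.03061.

[2] A. M. Abouei, M. Shahverdikondori, E. Emamjomeh, N. Kiyavash. Best arm identification with unknown post-action context distribution. arXiv:2611.33024.

[3] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.

[4] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[5] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[6] R. Poiani, A. M. Metelli, M. Restelli. Pure exploration under mediators' feedback. arXiv:2308.15552.

[7] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[8] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

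[9] M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.

[10] L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.

[11] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

[12] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

[13] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. Electronic Journal of Statistics, 2009.

[14] A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.

[15] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Active coverage for PAC reinforcement learning. COLT, 2023.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

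[17] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science, 2009.

# Appendix

Appendix A proves the lower bound, Appendix B analyzes SSS, and Appendix C proves Theorem 4.1.

## A Proofs of Section 3.1

### A.1 Perturbing One Context

**Lemma A.1.** Let $\lambda,\beta>0$, $0<s\le1/4$ and $u\ge0$ satisfy $\beta^2(1+\lambda)\le s$ and $\beta^2u\le1$. Put

$$\pi=\frac\lambda{2(\lambda+s)},\qquad\alpha=\sqrt{s(\lambda+s)}.$$

Let $\xi$ equal $1-\pi$ with probability $\pi$ and $-\pi$ otherwise. Under $P$, let $X\sim\mathrm{Poi}(\lambda)$ and $y_1,y_2,\ldots\sim\mathcal N(0,1)$ be independent. Under $Q$, first draw $\xi$, and then use the laws $\mathrm{Poi}(\lambda+\alpha\xi)$ and $\mathcal N(\beta\xi,1)$. Define

$$c(t)=\chi^2\big(\mathcal N(0,1),\,Q(y_{t+1}\in\cdot\mid X,y_1,\dots,y_t)\big).$$

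1. The laws of $(X,y_1,\dots,y_X)$ satisfy $\chi^2(P,Q)\lesssim\pi s^2$.
2. For an independent $K\sim\mathrm{Poi}(u)$, the variable $f=\max_{t\le X+K}c(t)$ satisfies $f\lesssim\beta^2$ and $\mathbb E_Pf\lesssim\pi\beta^2(s+\beta^2u)$.

*Proof.* Expectations over the data are under $P$. Note that $\pi\le1/2$, $\alpha\ge s$, $\alpha\pi\le\lambda/2$ and $\alpha^2\pi=s\lambda/2$.

*Gaussian mixtures.* For $r\in[0,1]$ and $b\ge0$, we claim that

$$\chi^2\big(\mathcal N(0,1),\,(1-r)\mathcal N(-\pi b,1)+r\mathcal N((1-\pi)b,1)\big)\lesssim e^{Cb^2}b^2\big((r-\pi)^2+\pi^2b^2\big).\tag{5}$$

The density $H$ of the mixture relative to $\mathcal N(0,1)$ is at least $e^{-b|y|-b^2/2}$. Under the weights $(1-r,r)$, the variable $\xi$ has mean $r-\pi$ and second moment at most $|r-\pi|+2\pi$. Taylor's theorem gives

$$|H(y)-1-b(r-\pi)y|\lesssim b^2(|r-\pi|+\pi)(1+y^2+b^2)e^{b|y|}.$$

Integrating $(H-1)^2/H$ proves (5).

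*The count.* Let $\lambda_0=\lambda-\alpha\pi$ and $\lambda_1=\lambda+\alpha(1-\pi)$. The likelihood ratio of $X$ is $\ell=(1-\pi)\ell_0+\pi\ell_1$, where $\ell_a=(\lambda_a/\lambda)^Xe^{\lambda-\lambda_a}$.

If $X\le\lambda+1$, the bound $\ln(1-t)\ge-t-t^2$ on $[0,1/2]$ gives $\ell_0\ge\frac12e^{-\alpha^2\pi^2/\lambda}\ge1/(2e)$. If $X\ge\lambda+1$, the bound $\ln(1+t)\ge t/(1+t)$ gives $\pi\ell_1\ge(\pi\lambda_1/\lambda)e^{-\alpha^2/(\lambda+\alpha)}\ge1/(4e)$. So $\ell\ge1/(4e)$ always, and

$$\mathbb E[1/\ell]-1=\mathbb E[(\ell-1)^2/\ell]\lesssim\min\{\mathbb E(\ell-1)^2,\ \mathbb E|\ell-1|\}\lesssim\pi s^2.\tag{6}$$

To check the last inequality, first let $\lambda\ge s$. Then $\pi\ge1/4$ and $\alpha^2/\lambda\le2s$, so $\mathbb E\ell^2=\mathbb Ee^{\alpha^2\xi\xi'/\lambda}\le1+Cs^2$, where $\xi'$ is an independent copy of $\xi$. Now let $\lambda<s$. The second derivative of the Poisson law in its mean has $\ell^1$ norm at most 4, so $\mathbb E|\ell-1|\le2\alpha^2\pi=s\lambda\le4\pi s^2$.

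*The posterior.* Let $r_t=Q(\xi=1-\pi\mid X,y_1,\dots,y_t)$. Multiplying the odds of a probability $r$ by $e^g$ changes it by at most $\min\{|g|,r|e^g-1|\}$. This implies

$$(r_0-\pi)^2\lesssim\pi s\big(1+(X-\lambda)^2/\lambda\big).\tag{7}$$

Indeed, if $\lambda\ge s$, use $|\ln(\ell_1/\ell_0)|\le2\alpha(|X-\lambda|+\alpha)/\lambda$. If $\lambda<s$ and $X=0$, use $|r_0-\pi|\le\pi\alpha$. If $\lambda<s$ and $X\ge1$, the right side of (7) is bounded below by a constant.

For $a\in\{0,1,2\}$ we also have

$$\mathbb E\big[\big(1+(X-\lambda)^2/\lambda\big)X^ae^{C\beta^2X}\big]\lesssim(1+\lambda)^a.\tag{8}$$

Exponential tilting changes the Poisson mean by $O(\min\{\lambda,1\})$ and has a bounded normalizer, so (8) follows from the first four Poisson moments.

*Part 1.* Given $X$, the sum of the $X$ rewards is sufficient, so (5) applies with $b=\beta\sqrt X$ and $r=r_0$. By (6)–(8) and $1/\ell\le4e$,

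$$\chi^2(P,Q)\lesssim\pi s^2+\pi s\beta^2(1+\lambda)+\pi^2\beta^4(1+\lambda)^2\lesssim\pi s^2.$$

*Part 2.* By (5), $c(t)\lesssim\beta^2((r_t-\pi)^2+\pi^2\beta^2)\lesssim\beta^2$. The first $t$ rewards multiply the odds by $e^{g_t}$, where $g_t=\beta\sum_{l\le t}y_l-\beta^2t/2+\pi\beta^2t$. Hence

$$(r_t-\pi)^2\lesssim(r_0-\pi)^2+\big((r_0-\pi)^2+\pi^2\big)(e^{g_t}-1)^2.$$

Doob's inequality for the martingale $e^{g_t-\pi\beta^2t}$ gives $\mathbb E\max_{t\le k}(e^{g_t}-1)^2\lesssim\beta^2ke^{C\beta^2k}$. For $k=X+K$, averaging over $K$ bounds this by a constant times $\beta^2(X+u)e^{C\beta^2X}$. Now (7) and (8) give $\mathbb E\max_{t\le X+K}(r_t-\pi)^2\lesssim\pi(s+\beta^2u)$, which proves the claim. ∎

### A.2 Proof of Theorem 3.2

Put $L=C_1L_0$, where $C_1\ge128$ is a universal constant chosen in Step 6. The implicit constants in Steps 2–6 do not depend on $C_1$.

**Step 1: A test with a fixed horizon.** Take a $\delta$-correct algorithm with $\mathbb E_\nu\tau<\infty$. Run it for $\lfloor10\mathbb E_\nu\tau\rfloor$ pulls, padding if necessary, and accept if it has returned $i^*$. This accepts with probability at least $0.8$ under $\nu$ and at most $\delta$ on $\mathrm{Alt}(\nu)$.

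Take the majority of $\kappa$ independent runs, where $\kappa$ is the least odd integer above $6C_1\ln(en)$. This test accepts with probability at least $1/2$ under $\nu$. On $\mathrm{Alt}(\nu)$ it accepts with probability at most $(4\delta)^{\kappa/2}\le\delta^{\kappa/6}\le e^{-L}$. It makes a fixed number $T\lesssim C_1\ln(en)\mathbb E_\nu\tau$ of pulls.

Let $N^X$ be its vector of pull counts, $\bar N=\mathbb E_\nu N^X$ and $\bar M=A\bar N$. For every alternative, the left side of (1) is at least $L/4$.

**Step 2: Single alternatives.** Fix an arm $i$. If $i\ne i^*$, put $i'=i^*$ and $\varsigma=1$. Otherwise let $i'$ be a second-best arm and $\varsigma=-1$. Write $p=A_i$, $q=A_{i'}$, $\Delta=\Delta_i$ and $\sigma=\sigma_i$. An instance is an alternative whenever $\varsigma(v_i'-v'_{i'})>0$. We claim that

$$L\le8\bar N_i\Delta,\qquad L\sigma^2\le64\bar N_i\Delta^2,\qquad L\sum_j\frac{(p_j-q_j)^2}{\bar M_j}\le16\Delta^2.\tag{9}$$

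For the first bound, mix $p$ with a point mass at $j$ of weight $2\Delta/(1+2\Delta)$, and set $\mu_j'=2\varsigma$. As $j\to\infty$, we have $p_j,q_j,\bar M_j\to0$, and the limit of $\varsigma(v_i'-v'_{i'})$ is at least $\Delta/(1+2\Delta)$. Since $d(p,p')\le2\Delta$, the bound follows from (1).

The second bound follows from the first if $\sigma^2\le8\Delta$. Otherwise put $p_j'=p_j(1+\phi_j)$, where $\phi_j=2\varsigma\Delta(\mu_j-v_i)/\sigma^2\in[-1/2,1/2]$. This moves $v_i$ by $2\varsigma\Delta$, and $d(p,p')\le\sum_jp_j\phi_j^2=4\Delta^2/\sigma^2$. Apply (1).

For the third bound it suffices to treat $i\ne i^*$. Call the sum $V$ and suppose $LV>16\Delta^2$. Put $\mu_j'=\mu_j+2\Delta(p_j-q_j)/(V\bar M_j)$. The first bound, applied to $i$ and $i^*$, gives $|p_j-q_j|/\bar M_j\le8\Delta/L$. Hence $|\mu_j'|\le2$. This is an alternative of cost $2\Delta^2/V<L/8$, contradicting (1).

Summing the first bound over the arms gives $T\ge nL/16$.

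**Step 3: Guessing the allocation.** Put $m=\min\{n,\lceil\ln(1/\delta)\rceil\}$ and $\Pi=\binom{n+m}m$. Then

$$n/m\le\rho^3,\qquad\ln\Pi\le2L_0,\qquad T/m\ge4n.$$

The vector $(\lfloor mN_b^X/T\rfloor)_b$ has sum at most $m$, so it takes at most $\Pi$ values. For some value $z$, the event $\mathcal E$ that the test accepts and this vector equals $z$ has probability at least $1/(2\Pi)$ under $\nu$. Define

$$N=\bar N+\mathbb E_\nu[N^X\mid\mathcal E],\qquad M=AN.$$

Then $|N|=2T$ and $z_bT/m\le N_b$. By (9), $N$ satisfies (2) and (3) up to a universal factor. We will show the same for (4). Multiplying $N$ by $C\ge1$ divides all three left sides by at least $C$, so this will prove the theorem.

**Step 4: The mixture.** Fix $i$ as in Step 2, and a finite set $J\subseteq\{j:p_j>0\}$. Put

$$N_0=32N_i,\quad\lambda_j=N_0p_j,\quad h_j=\rho(1+M_j+\rho\lambda_j+\rho Tw_j),\quad R=\sum_{j\in J}\frac{\lambda_j}{h_j}.$$

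Condition (4), up to a constant, follows if $L_0R\lesssim N_0^2\Delta^2$ for every $J$. If $R<576L$, this holds by (9). So suppose, for a contradiction, that

$$R\ge576L\qquad\text{and}\qquad\sqrt{L_0R}\ge C_2N_0\Delta,\tag{10}$$

where $C_2$ is a large universal constant.

Put $\theta=\sqrt{L_0/R}\le1/24$. For $j\in J$, let $s_j>0$ solve $s_j^2=2\theta^2(\lambda_j+s_j)/h_j$. Define $\pi_j,\alpha_j$ as in Lemma A.1, and put

$$\beta_j^2=\frac{s_j}{h_j},\qquad u_j=\frac{4T}m\sum_bA_{j,b}(z_b+1)\le4M_j+4\rho^3Tw_j\le4\rho h_j.$$

We have $s_j\le2\theta^2/h_j+\theta\sqrt{2\lambda_j/h_j}\le4\theta/\rho$. Thus $\beta_j^2u_j\le4\rho s_j\le1$, and the hypotheses of Lemma A.1 hold. Direct substitution gives

$$\sum_{j\in J}\pi_js_j^2=\theta^2R=L_0,\qquad\sum_{j\in J}\alpha_j\beta_j\pi_j=\frac{\theta R}{\sqrt2},\qquad\sum_{j\in J}\alpha_j^2\beta_j^2\pi_j\le8\theta^2R.\tag{11}$$

Draw independent $\xi_j$ as in the lemma. Put $\gamma_j=\alpha_j\xi_j$ and $\eta_j=\beta_j\xi_j$, with both equal to zero outside $J$. Let $\Gamma=\sum_j\gamma_j\ge-N_0/2$. The random instance $\nu'$ has

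$$A'_{j,i}=\frac{\lambda_j+\gamma_j}{N_0+\Gamma},\qquad\mu_j'=\mu_j+\varsigma\eta_j\in[-2,2],$$

and its other columns are unchanged.

**Step 5: The mixture usually changes the answer.** We have the identity

$$\varsigma(v_i'-v_{i'}')=-\Delta+\sum_j(p_j-q_j)\eta_j+\frac{\sum_j\gamma_j\eta_j+\varsigma\sum_j\gamma_j(\mu_j-v_i)-\Gamma\sum_jp_j\eta_j}{N_0+\Gamma}.\tag{12}$$

The products $\gamma_j\eta_j$ are nonnegative. By (11), their sum has mean at least $\theta R/3$, and their second moments sum to at most $8\theta^2R$. The Chernoff bound based on $e^{-t}\le1-t+t^2/2$ shows that their sum is at least $\theta R/6$, except with probability $e^{-R/576}\le e^{-L}$.

For $|t|\le1$ we have $\mathbb Ee^{t\gamma_j}\le e^{t^2\lambda_j}$. If $\lambda_j\ge s_j$, this is Hoeffding's lemma. Otherwise it follows from $|\gamma_j|\le1$ and $\mathbb E\gamma_j^2\le\lambda_j$. Also $\beta_j^2\le1/\max\{M_j,\lambda_j\}$ and $N_0\ge2L$. Chernoff bounds and (9) therefore give each of the following, except with probability $2e^{-L}$:

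$$\Big|\sum_j(p_j-q_j)\eta_j\Big|\lesssim\Delta,\qquad\Big|\sum_jp_j\eta_j\Big|\lesssim\sqrt{L/N_0},\qquad|\Gamma|\lesssim\sqrt{LN_0},$$

$$\Big|\sum_j\gamma_j(\mu_j-v_i)\Big|\lesssim\sqrt{LN_0\sigma^2}+L\lesssim N_0\Delta.$$

When all these bounds hold, (12) is at least $\theta R/(CN_0)-C\Delta$. This is positive by (10) if $C_2$ is large. So $\nu'\in\mathrm{Alt}(\nu)$ with probability at least $1-9e^{-L}$.

Now draw in advance a *pool* of $\mathrm{Poi}(N_0+\Gamma)$ independent outcomes of arm $i$ of $\nu'$. Run the test on $\nu'$, answering pulls of $i$ from the pool. Let $\mathcal S$ be the event that it accepts without running out of pool samples. Let $Q$ be the joint law of the pool and the run. Given $\nu'$, limiting the pool can only lower the acceptance probability. Hence

$$Q(\mathcal S)\le10e^{-L}.\tag{13}$$

**Step 6: The test cannot detect the mixture.** Let $P$ be the law of the same experiment with no perturbation, and let $\mathcal L=dP/dQ$. We realize $P$ as follows.

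The pool is an initial segment, of independent $\mathrm{Poi}(N_0)$ length, of an infinite stream of outcomes of arm $i$. Using the whole stream defines the unrestricted run and the event $\mathcal E$.

Give each context $j$ its own clock and an independent unit-rate Poisson process with $\mathcal N(\mu_j,1)$ marks. To pull $b\ne i$, advance every clock $j$ at speed $A_{j,b}$ until a point appears, and return its context and mark. The waiting times $\zeta_t$ are independent standard exponentials, independent of the observations. Let $W_b$ be the total waiting time for arm $b$, with $W_i=0$. Clock $j$ ends at $(AW)_j$.

Under $Q$, the posterior of $(\xi_j)$ is always a product over contexts. Apply Lemma A.1 to the pool count of each $j\in J$ and its centered rewards $\varsigma(Y-\mu_j)$, listing the pool rewards first. Let $f_j$ be the variable in part 2, with $K$ the number of points of process $j$ in $[0,u_j]$. Put $f_j=0$ outside $J$. Under $P$, the $f_j$ are independent and

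$$u_jf_j\lesssim1,\qquad\sum_jM_j\mathbb Ef_j\lesssim\sum_{j\in J}\frac{\rho M_j}{h_j}\pi_js_j^2\le L_0.\tag{14}$$

By part 1 and (11), the pool's factor in $\mathcal L$ has mean at most $e^{CL_0}$. A later pull of $b\ne i$ contributes a factor of conditional mean $1+\bar c_t$, where $\bar c_t=\sum_{j\in J}A_{j,b}c_j$ and $c_j$ is the current value of $c(\cdot)$ for context $j$. The conditional mean of $e^{-\zeta_t\bar c_t}$ is $1/(1+\bar c_t)$, and $\zeta_t$ is independent of that pull's outcome. Therefore

$$\mathbb E\Big[\mathbf 1_{\mathcal S}\,\mathcal L\exp\Big(-\sum_t\zeta_t\bar c_t\Big)\Big]\le e^{CL_0}.\tag{15}$$

Conditionally on $\mathcal E$, each of the following fails with probability at most $1/16$:

- (a) $N_i^X\le N_0/2$.
- (b) The pool has at least $N_0/2$ samples.
- (c) $|W|\le4T$, and $W_b\le4(z_b+1)T/m$ for every $b$.
- (d) $\sum_j(AW)_j\mathbb Ef_j\le16\sum_jM_j\mathbb Ef_j$.

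Items (a) and (d) follow from Markov's inequality, and (b) from Chebyshev's. For (c), a sum of at most $y$ standard exponentials exceeds $4y$ with probability at most $e^{-y}$. So (c) fails with probability at most $(n+1)e^{-4n}$.

Unconditionally, each of the following fails with probability at most $1/(8\Pi)$:

- (e) The random variable in (15) is at most $8\Pi e^{CL_0}$.
- (f) Every integer vector $z'$ with $0\le z_b'\le z_b+1$ and $|z'|\le m$ satisfies
$$\sum_j\frac{4T}m(Az')_j(f_j-2\mathbb Ef_j)\le C\ln(8\Pi^2).$$

Item (e) is Markov's inequality. For (f), each variable $Y_j=\frac{4T}m(Az')_jf_j$ lies in $[0,C]$ by (14), so $\mathbb Ee^{(Y_j-2\mathbb EY_j)/C}\le1$. Use independence and a union bound over at most $\Pi$ vectors.

Thus $\mathcal E$ and (a)–(f) hold together with probability at least $1/(8\Pi)$. In that case $\mathcal S$ occurs. By (c), $(AW)_j\le u_j$, so $c_j\le f_j$ throughout the run. Also, $mW/(4T)$ is a convex combination of the vectors in (f), because the polytope $\{y:0\le y\le z+1,\ |y|\le m\}$ has integer vertices. By (d), (f) and (14),

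$$\sum_t\zeta_t\bar c_t\le\sum_j(AW)_jf_j\lesssim L_0.$$

Now (e) gives $\mathcal L\le e^{CL_0}$. Hence

$$Q(\mathcal S)\ge e^{-CL_0}P(\mathcal S,\ \mathcal L\le e^{CL_0})\ge e^{-C'L_0}$$

for a universal $C'$. This contradicts (13) when $C_1$ is large. So (10) is false, and the theorem follows. ∎

## B Proofs of Section 3.2

### B.1 Proof of Lemma 3.3

We use the empirical Bernstein inequality [17, Theorem 1]. For $t$ i.i.d. variables in an interval of length $R$, with empirical variance $V$ normalized by $t$, the sample mean is within $\sqrt{2VL/t}+3RL/t$ of its expectation with probability at least $1-3e^{-L}$.

Let $\tilde\sigma_i^2$ be the variance of $\mu_Z$ for $Z\sim\hat A_i$. For each $i\in\{a,b\}$, except with probability $3e^{-L}$,

$$|\hat A_i^\top\mu-v_i|\le\tilde\sigma_i\sqrt{2L/n_i}+12L/n_i.$$

Given all arms and contexts, the errors $\hat\mu_j-\mu_j$ are independent $\mathcal N(0,1/K_j)$ variables. So $|(\hat A_a-\hat A_b)^\top(\hat\mu-\mu)|\le\sqrt{2L\Psi_a}$, except with probability $2e^{-L}$.

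Since $\hat A_{j,i}/K_j\le1/n_i$, Gaussian concentration for the Euclidean norm gives, except with probability $e^{-L}$ for each $i$,

$$|\hat\sigma_i-\tilde\sigma_i|\le\Big(\sum_j\hat A_{j,i}(\hat\mu_j-\mu_j)^2\Big)^{1/2}\le\sqrt{n_i\Psi_a}+\sqrt{2L/n_i}.$$

Combining these bounds proves the lemma. ∎

The last display also shows that, with probability at least $1-2e^{-L}$,

$$\mathrm{rad}_a\le5\sqrt{2L\Psi_a}+\sum_{i\in\{a,b\}}\Big(\tilde\sigma_i\sqrt{\frac{2L}{n_i}}+\frac{16L}{n_i}\Big).\tag{16}$$

We will use this together with $\mathbb E\tilde\sigma_i^2\le\sigma_i^2$.

### B.2 Analysis of One Batch

**Lemma B.1.** Suppose the counts $K^0_j$ include the first-stage samples of $a$ and $b$, and also binomial counts $V_j$ independent of those samples. For every deterministic $M\ge0$,

$$\mathbb E\Psi_a(K^0+M)\lesssim\sum_j\frac{(A_{j,a}-A_{j,b})^2}{M_j+\mathbb EV_j}+\sum_{i\in\{a,b\}}\frac1{n_i}\sum_j\frac{A_{j,i}}{1+M_j+n_iA_{j,i}+\mathbb EV_j}.$$

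*Proof.* For a binomial $X$ with mean $\lambda$ and any $h\ge1$,

$$\mathbb E\frac1{h+X}\lesssim\frac1{h+\lambda},\qquad\mathbb E\frac{X+(X-\lambda)^2}{h+X}\lesssim\frac\lambda{h+\lambda}.$$

To see this, split at $X=\lambda/2$ and use $P(X<\lambda/2)\le e^{-\lambda/8}$ and $h+\lambda\le h(1+\lambda)$.

If $c_{j,a}>0$, then $K_j^0\ge1$, so adding 1 to its denominator costs at most a factor 2. With $X_{j,i}=n_i\hat A_{j,i}$,

$$c_{j,a}\lesssim(A_{j,a}-A_{j,b})^2+\sum_{i\in\{a,b\}}\frac{X_{j,i}+(X_{j,i}-n_iA_{j,i})^2}{n_i^2}.$$

Apply the binomial bounds first to $X_{j,i}$ and then to $V_j$. ∎

**Lemma B.2.** Let $K^0$ be the counts after stage 2, and fix $W\in[0,\infty)^n$. Let $\varphi$ be the fraction of arms $a\in U$ with $F_a(K^0+AW)\le1/2$ that still have $F_a>1$ at the end of the batch. Then

$$\mathbb E\varphi\le\frac{|W|}B\,(16+2g_{\max}n\ln n).$$

*Proof.* One observation of context $j$ increases $1/F_a$ by at least $c_{j,a}/(2\psi K_j^2F_a^2)$, and it at most halves $F_a$. So $1/F_a<2$ after every step that starts with $F_a>1$. The total score collected in stage 3 is therefore at most 4.

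Every exponent in the weight update lies in $[0,1]$. Using $e^t\le1+2t$ and $\omega_i/|\omega|\le2q_i$, a score $g$ increases $\ln|\omega|$ by at most $2g/(ng_{\max})$. At the end, $\ln\omega_i\le\ln n+8/(ng_{\max})$. The conditional mean increment of $\ln\omega_i$ is $A_i^\top g(K)/(2ng_{\max})$. Hence, for every arm $i$,

$$\mathbb E\sum_{\text{steps}}A_i^\top g(K)\le16+2g_{\max}n\ln n.\tag{17}$$

Take an arm counted in $\varphi$. Since $F_a$ is nonincreasing, $F_a(K)>1$ at every step. By Cauchy–Schwarz and $K\ge K^0$,

$$F_a(K)^2\le F_a(K^0+AW)\sum_j\frac{c_{j,a}(K_j^0+(AW)_j)}{\psi K_j^2}\le\frac12\Big(F_a(K)+\sum_j\frac{c_{j,a}(AW)_j}{\psi K_j^2}\Big).$$

The last sum is thus at least $F_a(K)^2$, and so $(AW)^\top g(K)\ge\varphi$ at every step. Multiply (17) by $W_i$ and sum over $i$. ∎

**Lemma B.3.** Let $N$ be sufficient, $L\ge4$ and $\bar L=\max\{L,L_0\}$. Suppose $\Delta_i\le8\epsilon y$ on $U\cup\{b\}$, where $y\le1$. There is a universal $C_3$ such that, if

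$$B\ge C_3^2\rho y|N|\bar L/L_0,$$

the batch resolves at least half of $U$ with probability at least $3/4$.

*Proof.* Put $t=C_3y\bar L/L_0$ and $W=tN$. Then $B\ge C_3\rho|W|$ and $\min\{t,t^2\}\ge C_3y^2\bar L/L_0$.

Call $a\in U$ *cheap* if $n_a\ge\rho W_a$. All but a fraction $1/C_3$ of $U$ are cheap, and $n_b\ge\rho W_b$. For cheap $a$ and $i\in\{a,b\}$, condition (2) gives

$$\frac{\bar L}{n_i}\le\frac{8\epsilon}{C_3\rho},\qquad\frac{L\sigma_i^2}{n_i}\lesssim\frac{\epsilon^2}{C_3}.\tag{18}$$

Apply Lemma B.1 with $M=AW$ and $\mathbb EV_j=Bw_j$. Bound its first sum using (3) for $a$ and $b$, and its other sums using (4). For cheap $a$, this gives

$$\mathbb E\Psi_a(K^0+AW)\lesssim\frac{\epsilon^2y^2}{L_0\min\{t,t^2\}}\lesssim\frac\psi{C_3}.$$

So $F_a(K^0+AW)>1/2$ has probability $O(1/C_3)$.

A cheap arm exists, so (18) gives $g_{\max}=600L/(\epsilon2^k)^2\lesssim1/(\rho^2L_0)$. Therefore

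$$g_{\max}n\ln n\lesssim\frac n{\rho^2\ln(1/\delta)}\le\rho,$$

and Lemma B.2 gives $\mathbb E\varphi\lesssim1/C_3$.

If $F_a\le1$ at the end, the first term in (16) is at most $\epsilon/2$. For cheap $a$ and large $C_3$, the other terms exceed $\epsilon/2$ with probability $O(1/C_3)$, by (18). The expected fraction of unresolved arms is thus at most $O(1/C_3)+2e^{-L}\le1/8$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 3.4

**Correctness.** Call a copy *good* if all its intervals contain their targets. In the $h$-th halving step of a phase, $|U|\le n2^{1-h}$. By Lemma 3.3, a copy fails to be good with probability at most

$$\sum_{\ell,k\ge1}\frac{20n\delta'}{60n\ell^2k^2}\le\delta'.$$

A good copy never removes an optimal arm. Summing over the copies proves $\delta$-correctness.

**One copy.** Let $\nu\in\mathcal I_0$. In a good copy, every arm active in phase $\ell$ has $\Delta_i\le8\cdot2^{-\ell}$. There are at most $\log_2(8/\Delta_{\min})$ phases. For each of them, put

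$$y_\ell=\frac{\max\{\Delta_i:\Delta_i\le8\cdot2^{-\ell}\}}{8\cdot2^{-\ell}}.$$

Each dyadic interval of gaps contributes a geometric series, so $\sum_\ell y_\ell\le2G$.

The allocation $N_i=3L_0/\Delta_{\min}^2$ is sufficient. We can therefore choose a sufficient $N$ with $|N|\le\min\{2\Phi_\delta,\,3nL_0/\Delta_{\min}^2\}$.

Consider a halving step of copy $r$ in phase $\ell$, and suppose that all earlier intervals were correct. Let $k_0$ be the first index that meets the budget condition of Lemma B.3 with $y=y_\ell$. The condition holds for all larger $k$, since $B$ doubles and $\bar L$ at most doubles. The expected cost of the step is thus at most a constant times

$$2^{k_0}|U|\sum_{s\ge0}2^s4^{-s}\lesssim2^{k_0}|U|.$$

The bound on $|N|$ gives $k_0\lesssim\ln(nrL_0/\Delta_{\min})$. So at $k_0$ we have $\bar L\lesssim rL_1$, where $L_1=L_0+\ln\ln(8/\Delta_{\min})$. Also $|U|\lesssim y_\ell|N|$ by (2), which covers the case $k_0=1$. Minimality of $k_0$ then yields

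$$2^{k_0}|U|\lesssim r\rho y_\ell|N|L_1/L_0.$$

A phase has $O(\ln(en))$ halving steps. By Theorem 3.2, the number $\tau_r$ of pulls of copy $r$ satisfies

$$\mathbb E[\tau_r\mathbf 1_{\rm good}]\lesssim r\rho\,G\ln(en)\,\frac{L_1}{L_0}\,\Phi_\delta\lesssim r\rho\Lambda\,\mathrm{OPT}_\delta.$$

**All copies.** We have $\tau\le2^r\tau_r$ for every $r$. The copies are independent, and each is good with probability at least $0.9$. Splitting according to the first good copy gives

$$\mathbb E\tau\lesssim\sum_{r\ge1}10^{1-r}2^r\,r\rho\Lambda\,\mathrm{OPT}_\delta\lesssim\rho\Lambda\,\mathrm{OPT}_\delta.\qquad∎$$

## C Proof of Theorem 4.1

Write $L=\ln(1/\delta)$. Since $x\gtrsim\rho$, it suffices to prove the following two claims.

**Every algorithm needs $\Omega(xL/\Delta)$ pulls on some $\nu^h$.** Put $c=1/200$ and $T=\lfloor cxL/\Delta\rfloor$. Let $E$ be the event that the algorithm returns arm 1 by time $T$.

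Changing $\mu_1$ to $-1/x$ in $\nu^0$ makes arm 1 suboptimal. It costs at most $4p/x^2=4\Delta/x$ in KL divergence per pull. By (1),

$$P_{\nu^0}(E)\le4c+\frac{\ln2}L\le0.33.$$

Under $\nu^0$, some arm $h\ge3$ is pulled at most $T/(n-2)\le3T/n$ times in expectation by time $T$. If $x=1$, then $\nu^h=\nu^0$. Otherwise $x^3=n/L$. Context 3 has probability in $[1/4,1/2]$ under arm $h$ in both instances, so one pull of $h$ has KL divergence at most $2xp=2x^2\Delta$. The divergence between the two runs up to time $T$ is at most $6cx^3L/n=6c$.

Pinsker's inequality gives $P_{\nu^h}(E)\le0.33+\sqrt{3c}\le1/2$. Hence $P_{\nu^h}(\tau\le T)\le1/2+\delta\le0.6$, and $\mathbb E_{\nu^h}\tau\gtrsim xL/\Delta$.

**For every $h$, $\mathrm{OPT}^{\rm sym}_\delta(\nu^h)\lesssim L/\Delta$.** The competitor uses the arm of rank $h$ as its source of contexts. In round $k=1,2,\dots$, it sets $N=2^k\lceil C_4L/\Delta\rceil$ for a large constant $C_4$, and uses fresh samples as follows.

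1. Pull every arm $\lceil N/n\rceil$ times. Order the arms as $a_1,\dots,a_n$ by decreasing average reward.
2. Pull each of $a_1,a_2,a_h$ another $N$ times. From these pulls, form the interval of Lemma 3.3 for $v_{a_1}-v_{a_2}$, with confidence parameter $\ln(40k^2/\delta)$.
3. If the average of $a_2$ in step 1 exceeds that of $a_3$ by $1/4$ and the interval excludes zero, return the arm that the interval favors.

This algorithm is symmetric. On every instance the rewards are sub-Gaussian with variance proxy 5, and $N/n\ge2^kC_4Ln^3$. So all averages in step 1 are within $1/(20n)$ of their means, except with probability $\delta2^{-k-1}$. The intervals fail with total probability at most $\delta/2$. Outside these failures any returned arm is optimal, so the algorithm is $\delta$-correct.

On $\nu^h$, consecutive means among $v_2>v_3>\dots>v_n$ differ by at least $1/(9n)$, and $v_2-v_3\ge1/2$. Accurate averages therefore give $\{a_1,a_2\}=\{1,2\}$ and $a_h=h$, and they pass the first check in step 3.

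Apply Lemma B.1 with $M=0$ and with $V$ the counts from arm $h$. Since $p/x=\Delta$ and $p^2\le\Delta$,

$$\mathbb E\Psi\lesssim\frac{p^2}{Nxp}+\frac{p^2}N+\frac1{N^2}\lesssim\frac\Delta N.$$

Also $\sigma_1^2,\sigma_2^2\le3\Delta$ and $\ln(40k^2/\delta)\lesssim2^kL$. By (16) and Markov's inequality, the radius is below $\Delta/2$ with probability at least $0.9$ when $C_4$ is large. A correct interval of this radius excludes zero. Each round therefore stops with probability at least $3/4$, and the expected number of pulls is at most a constant times

$$\frac L\Delta\sum_{k\ge1}2^k4^{1-k}\lesssim\frac L\Delta.\qquad∎$$
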